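# Subordinated fractional Brownian motion: Sharp jump-activity thresholds for absence of arbitrage and for detectable memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fractional Brownian motion with index $H\neq1/2$, time-changed by an independent driftless subordinator with Laplace exponent $\psi$. We show that it is a semimartingale in its own filtration if and only if $\int_1^\infty\psi(\theta)^2\theta^{-1-2H}d\theta<\infty$. The same condition is necessary and sufficient for its exponential to admit an equivalent local martingale measure. For the generalised gamma-Pareto subordinator the condition reads $\sigma<H$, whatever the tail exponent. A second integral test, which does not involve $H$, decides whether the law of the process is equivalent to that of a Lévy process or singular with respect to all of them. The gamma subordinator falls just on the singular side.

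## 1 Introduction

Jumps and serial dependence are two features that one often wishes to include in a model of asset returns. Subordination is a standard way to obtain the first, and fractional Brownian motion (fBm) the second. Unless its index $H$ equals $1/2$, however, fBm is not a semimartingale and leads to arbitrage (Rogers, 1997).

The two constructions can be combined by setting $X_t=F_{Z_t}$, where $F$ is an fBm and the clock $Z$ is an independent subordinator. With a gamma clock this is the fractional Laplace motion of Kozubowski et al. (2006), which Jarrow and Tan (2026) recently showed to be a semimartingale. Ayed, Lee and Caron (2020) proposed the generalised gamma-Pareto (GGP) clock, with Lévy intensity
$$
\frac{\eta}{c^\tau\Gamma(1-\sigma)}\,w^{-1-\tau}\left[\gamma(\tau-\sigma+1,cw)+(cw)^{\tau-\sigma}e^{-cw}\right],\qquad w>0, \tag{1}
$$
where $\eta,c,\tau>0$, $\sigma<1$, and $\gamma$ is the lower incomplete gamma function. Here $\tau$ governs the tails and $\sigma$ the activity of the jumps. They fit the case $H=1/2$ to stock prices, and describe the fractional extension for every $H>\max(0,\sigma)/2$.

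Since $\sigma$ can be tuned freely, their extension raises a question that a gamma clock does not. *How active can the clock be before the memory of $F$ can be detected in $X$, and before it can be exploited?* One difficulty is that an observer of $X$ sees neither $F$ nor $Z$.

We answer both parts of the question for every driftless subordinator and every $H\ne1/2$. With $\psi$ the Laplace exponent of $Z$, let
$$
\mathcal I_H=\int_1^\infty\frac{\psi(\theta)^2}{\theta^{1+2H}}\,d\theta,\qquad \mathcal J=\int_1^\infty\frac{\theta\,\psi'(\theta)^2}{\psi(\theta)}\,d\theta .
$$

- We find the exact order of the best forecast of the next return. Knowing the entire path of $F$, future included, improves it by at most a constant factor (Theorem 1).
- $X$ is a semimartingale if and only if $\mathcal I_H<\infty$ (Theorem 2). This is strictly weaker than bounded variation.
- The price $e^{\mu_0t+X_t}$ has an equivalent local martingale measure if and only if $\mathcal I_H<\infty$ (Theorem 3).
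- If $\mathcal J<\infty$, the law of $X$ on a bounded interval is equivalent to that of a Lévy process. Otherwise it is singular with respect to the law of every Lévy process (Theorem 4).

For the GGP clock the two thresholds are $\sigma=H$ and $\sigma=0$.

Section 2 treats forecasts and the semimartingale property, Section 3 the price model, and Section 4 the comparison with Lévy processes. Section 5 specialises the results to the GGP clock and discusses earlier work. The appendices collect facts about Gaussian and Poisson processes.

**Notations.** The letter $C$ denotes a finite positive constant that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. Throughout, $H\in(0,1)\setminus\{1/2\}$ and $T>0$ are fixed, $q=\min(H,1-H)$, and $\mathsf s=\operatorname{sgn}(2H-1)$.

## 2 The subordinated fractional process

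### 2.1 Definition

Let $(F_x)_{x\in\mathbb R}$ be an fBm with $\mathbb E F_x^2=|x|^{2H}$. Let $Z$ be an independent subordinator with no drift and Lévy measure $\rho\ne0$, and put
$$
\bar\rho(w)=\rho((w,\infty)),\qquad \psi(\theta)=\int(1-e^{-\theta w})\rho(dw),\qquad \Psi(v)=\int(1-e^{ivw})\rho(dw).
$$
Since $|1-e^{ix}|\le\min(2,x)\le3(1-e^{-x})$ for $x\ge0$, we have $|\Psi(v)|\le3\psi(|v|)$.

Let $X_t=F_{Z_t}$. We write $(\mathcal F_t)$ for the filtration of $X$, and $(\mathcal G_t)$ for the larger filtration generated by the whole of $F$ and by $(Z_s)_{s\le t}$. Both are augmented in the usual way.

### 2.2 Properties

**Variation and activity of the jumps.** Let $(s_i,w_i)$ be the jump times and sizes of $Z$ on $[0,T]$. The jumps of $X$ are $w_i^H\xi_i$, where, given $Z$, the $\xi_i$ are dependent standard normal variables. On any event of positive conditional probability, the expectations of the $|\xi_i|^r$ are bounded below uniformly in $i$. Hence $\sum|w_i^H\xi_i|^r$ is finite exactly when $\sum w_i^{rH}$ is, that is, when $\int_0^1w^{rH}\rho(dw)<\infty$.

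Given $Z$, the expected variation of $X$ along any partition is at most $\sum w_i^H$. Therefore
$$
X\text{ has bounded variation}\iff\int_0^1w^H\rho(dw)<\infty. \tag{2}
$$

**Predictability of the returns.** For $h>0$ and $u\ge0$, let
$$
V(h,u)^2=\int_{\{\psi(\theta)>u\}}\min\{h\psi(\theta),1\}^2\,\theta^{-1-2H}d\theta .
$$

**Theorem 1.** *Assume that $\rho$ is infinite and $\int_1^\infty w^H\rho(dw)<\infty$. Let $0<h\le t$, let $\mathcal H$ be a $\sigma$-field with $\mathcal F_t\subset\mathcal H\subset\mathcal G_t$, and let $m=\mathbb E[X_{t+h}-X_t\mid\mathcal H]$. Then, with $C$ depending only on $H$,*
$$
C^{-1}V(h,1/t)\le\|m\|_2\le\|m\|_4\le C\,V(h,0).
$$

The assumption on large jumps gives $\mathbb EZ_t^H<\infty$, so $X$ is integrable. It also gives $\psi(\theta)\lesssim\theta^H$ on $(0,1]$ and $\int_0^1\psi(\theta)\theta^{-1-H}d\theta<\infty$. Thus, for fixed $u$,
$$
V(h,0)^2-V(h,u)^2=O(h^2), \tag{3}
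$$
and the two bounds have the same order as $h\to0$.

**Proof.** The conditional expectation of $X_{t+h}-X_t$ given $\mathcal G_t$ is $\int(F_{Z_t+y}-F_{Z_t})\Pr(Z_h\in dy)$. By (A.2) it is centred Gaussian, with variance
$$
c_H\int|1-e^{-h\Psi(v)}|^2|v|^{-1-2H}dv\lesssim V(h,0)^2 .
$$
Jensen's inequality gives the upper bound.

For the lower bound we use only the signs of past returns. Let $h_k=2^{-k}t$, and let $n$ satisfy $h_{n+1}<h\le h_n$. For $0\le k\le n$, put
$$
\theta_k=\psi^{-1}(1/h_k),\quad b_k=\frac{h}{h_k}\theta_k^{-H},\quad A_k=Z_t-Z_{t-h_k},\quad\varepsilon_k=\mathsf s\operatorname{sgn}(X_t-X_{t-h_k}).
$$
Note that $A_k>0$ almost surely.

*Each sign is informative.* Condition on $Z$, apply (A.1), and integrate out $Z_{t+h}-Z_t$. This gives
$$
\begin{aligned}
\mathbb E[\varepsilon_km]&=\sqrt{2/\pi}\,|\kappa_H|\;\mathbb E\Big[A_k^{-H}\int_0^\infty(1-e^{-\theta A_k})(1-e^{-h\psi(\theta)})\theta^{-1-2H}d\theta\Big]\\
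&\gtrsim\mathbb E\big[A_k^H(1-e^{-h\psi(1/A_k)})\big],
\end{aligned}
$$
where we kept only $\theta\ge1/A_k$. Markov's inequality, applied to $e^{-\theta_kA_k}$ and to $1-e^{-\theta A_k}$ with $\psi(\theta)=1/(8h_k)$, gives
$$
\Pr\big(\theta_kA_k\le\tfrac12\big)\le e^{-1/2},\qquad \Pr\Big(\psi(1/A_k)<\frac1{8h_k}\Big)\le\frac{1-e^{-1/8}}{1-e^{-1}}.
$$
These two bounds sum to less than $4/5$. Hence $\mathbb E[\varepsilon_km]\gtrsim b_k$.

*The signs are almost orthogonal.* Let $l>k$ and $u=A_l/A_k$. Given $Z$, the two returns defining $\varepsilon_k$ and $\varepsilon_l$ have correlation
$$
r=\frac{1+u^{2H}-(1-u)^{2H}}{2u^H}\in\big[0,\tfrac32u^q\big],
$$
and $\mathbb E[\varepsilon_k\varepsilon_l\mid Z]=\frac2\pi\arcsin r\le r$. The increments of $Z$ are exchangeable, so $\mathbb Eu=2^{k-l}$. By Jensen's inequality, $0\le\mathbb E[\varepsilon_k\varepsilon_l]\le\frac32\,2^{-q(l-k)}$. It follows that $\|\sum b_k\varepsilon_k\|_2^2\lesssim\sum b_k^2$.

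The Cauchy–Schwarz inequality applied to $\mathbb E[m\sum b_k\varepsilon_k]$ now yields $\|m\|_2^2\gtrsim\sum b_k^2$. Finally, $\min\{h\psi,1\}\le2h/h_k$ on $[\theta_k,\theta_{k+1}]$ for $k<n$, and on $[\theta_n,\infty)$ for $k=n$. Hence $V(h,1/t)^2\le\frac2H\sum b_k^2$. ∎

### 2.3 The semimartingale property

Let $\widetilde N$ be the compensated jump measure of $Z$, and write $\delta_wF(x)=F_{x+w}-F_x$.

**Theorem 2.** *The following are equivalent:*

*(a) $\mathcal I_H<\infty$;*

*(b) $X$ is a $(\mathcal G_t)$-semimartingale on $[0,T]$;*

*(c) $X$ is an $(\mathcal F_t)$-semimartingale on $[0,T]$.*

*In this case $\int_0^1w^p\rho(dw)<\infty$ for all $p>H$. Moreover, for every $a>0$ there is a $(\mathcal G_t)$-predictable process $D$, bounded in $L^2$, such that*
$$
X_t=\sum_{s\le t:\ \Delta Z_s>a}\Delta X_s+\int_0^t\!\!\int_{(0,a]}\delta_wF(Z_{s-})\,\widetilde N(ds,dw)+\int_0^tD_s\,ds. \tag{4}
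$$

**Proof.** *(a) implies (b).* Since $\psi$ is increasing, (a) gives $\psi(\theta)=o(\theta^H)$ at infinity. Hence $\bar\rho(w)\lesssim\psi(1/w)=o(w^{-H})$ at zero, which proves the integrability claim.

Let $F^n=F*\varphi_n$, where the $\varphi_n$ are smooth probability densities whose supports shrink to $\{0\}$. As $F^n$ is smooth, $F^n_{Z_t}-F^n_0$ is the sum of its jumps. It therefore satisfies (4) with $F^n$ in place of $F$ and with drift
$$
D^n_s=\int_{(0,a]}\delta_wF^n(Z_{s-})\rho(dw).
$$
Let $\Psi_a(v)=\int_{(0,a]}(1-e^{ivw})\rho(dw)$, so that $|\Psi_a(v)|\lesssim\min\{|v|,\psi(|v|)\}$. By independence and (A.2),
$$
\mathbb E(D_s^n-D_s^{n'})^2=c_H\int|\Psi_a(v)|^2\,|\hat\varphi_n(v)-\hat\varphi_{n'}(v)|^2\,|v|^{-1-2H}dv .
$$
This does not depend on $s$, and tends to zero by (a) and dominated convergence. So $D^n$ converges in $L^2(ds\otimes d\Pr)$, on bounded time intervals, to a predictable process $D$ that is bounded in $L^2$.

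Likewise $\mathbb E[\delta_w(F^n-F)(Z_{s-})^2]$ tends to zero and is at most $4w^{2H}$, which is $\rho$-integrable on $(0,a]$. The stochastic integrals thus converge in $L^2$. The remaining terms converge almost surely, and (4) follows.

*(b) implies (c).* A semimartingale that is adapted to a smaller filtration is a semimartingale in that filtration (Stricker, 1977).

*(c) implies (a).* Suppose that (c) holds and $\mathcal I_H=\infty$, so that $\rho$ is infinite. Condition $Z$ to have no jump larger than $1$ on $[0,T]$. This is an absolutely continuous change of the law of $X$, so it preserves (c), and it alters $\psi$ by a bounded amount. We may thus assume that $\rho$ is carried by $(0,1]$.

Let $X^*=\sup_{t\le T}|X_t|$. By self-similarity, $\mathbb EX^*\lesssim\mathbb EZ_T^H<\infty$. So $X$ is special, with canonical decomposition $X=M+A$. Given $\epsilon>0$, choose a stopping time $T'\le T$ such that $\Pr(T'<T)\le\epsilon$, $M^{T'}$ is a martingale, and $A^{T'}$ has integrable total variation $|A|_{T'}$.

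Let $h=T/(2n)$, $t_j=jh$ and $m_j=\mathbb E[X_{t_{j+1}}-X_{t_j}\mid\mathcal F_{t_j}]$. On $\{T'>t_j\}$, the $j$th increments of $X$ and $X^{T'}$ differ only if $T'<t_{j+1}$, which happens for at most one $j$. Hence, for every $n$,
$$
\sum_{j<2n}\mathbb E\big[|m_j|;\,T'>t_j\big]\le\mathbb E|A|_{T'}+2\,\mathbb EX^*. \tag{5}
$$

Write $V=V(h,0)$. Since $\mathcal I_H=\infty$, monotone convergence gives $V/h\to\infty$. By Theorem 1 and (3), for large $n$ and $n\le j<2n$, we have $\|m_j\|_2\asymp\|m_j\|_4\asymp V$, with constants depending only on $H$. Hölder's inequality $\|m_j\|_2^3\le\|m_j\|_1\|m_j\|_4^2$ then gives $\|m_j\|_1\gtrsim V$. Therefore
$$
\mathbb E\big[|m_j|;\,T'>t_j\big]\ge\|m_j\|_1-\sqrt\epsilon\,\|m_j\|_2\ge(C^{-1}-C\sqrt\epsilon)V.
$$
For $\epsilon$ small enough, the left side of (5) is at least a positive multiple of $nV$, which tends to infinity. This is a contradiction. ∎

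**Semimartingales of unbounded variation.** Suppose that $\bar\rho(w)\sim w^{-H}(\log1/w)^{-p}$ as $w\to0$. Then $\psi(\theta)\asymp\theta^H(\log\theta)^{-p}$ at infinity, so $X$ is a semimartingale if and only if $p>1/2$. By (2), it has bounded variation if and only if $p>1$.

## 3 The exponentiated price model

Let $S_t=\exp(\mu_0t+X_t)$, with $\mu_0\in\mathbb R$, be a discounted price. The semimartingale property does not in general exclude arbitrage, but here it does.

**Theorem 3.** *There is an equivalent probability measure under which $(S_t)_{t\le T}$ is an $(\mathcal F_t)$-local martingale if and only if $\mathcal I_H<\infty$.*

One would like to cancel the drift by changing the rate of the large jumps. But each large jump feeds back into the drift through the memory of $F$, so the new rate might explode. We avoid this by first erasing the memory at every large jump, which turns out to be an equivalent change of measure.

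**Proof.** If such a measure exists then $S$, and hence $X$, is a semimartingale, and Theorem 2 applies. Conversely, assume $\mathcal I_H<\infty$. Fix $a>0$ with $\bar\rho(a)>0$, let $Z'$ be $Z$ with its jumps larger than $a$ removed, and put $Y_t=\mu_0t+F_{Z'_t}$.

*One cycle.* By (4) and Itô's formula, $e^Y$ is the stochastic exponential of
$$
R_t=Y_t+\sum_{s\le t}(e^{\Delta Y_s}-1-\Delta Y_s).
$$
Moreover $R_t-\int_0^td_s\,ds$ is a martingale, where
$$
d_s=\mu_0+D_s+\int_{(0,a]}\big(e^{\delta_wF(Z'_{s-})}-1-\delta_wF(Z'_{s-})\big)\rho(dw)
$$
and $D$ is the drift for the clock $Z'$. The last term is nonnegative with mean $\int_{(0,a]}(e^{w^{2H}/2}-1)\rho(dw)<\infty$, so $d$ is bounded in $L^1$.

Let $\lambda_s=1+2|d_s|$. Given $(F,Z')$, draw a lifetime $\ell\in(0,\infty)$ with hazard rate $\lambda$, and then a final jump
$$
J\sim\mathcal N\big(\log(1-d_\ell/\lambda_\ell)-\tfrac12,\ 1\big).
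$$
Enlarge the filtration by revealing $(\ell,J)$ at time $\ell$. Since $d$ is adapted, this preserves martingales, and $(e^J-1)\mathbf 1_{\ell\le t}$ has compensator $-\int_0^{t\wedge\ell}d_s\,ds$. Hence
$$
K_t=R_{t\wedge\ell}+(e^J-1)\mathbf 1_{\ell\le t}
$$
is a martingale. Almost surely $Y$ does not jump at $\ell$, so the stochastic exponential of $K$ is $\exp(Y_{t\wedge\ell}+J\mathbf 1_{\ell\le t})$.

*Concatenation.* Take independent copies $(Y^n,\ell_n,J_n,K^n)$ of this construction, and put $T_n=\ell_1+\dots+\ell_n$, with $T_0=0$. The $\ell_n$ are positive and i.i.d., so $T_n\to\infty$. Define
$$
\widetilde X_t=\sum_{n\ge1}\Big(Y^n_{(t-T_{n-1})^+\wedge\ell_n}+J_n\mathbf 1_{T_n\le t}\Big). \tag{6}
$$
Then $\widetilde S=e^{\widetilde X}$ is the stochastic exponential of $\sum_nK^n_{(t-T_{n-1})^+}$, which is a martingale when stopped at any $T_n$. So $\widetilde S$ is a positive local martingale, and hence a supermartingale, in the filtration of the construction.

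Stop $\widetilde S$ when it first exceeds $k$, or at time $T$. The stopped process is dominated by $k$ plus its integrable terminal value, so it is a true martingale. These stopping times belong to the filtration of $\widetilde S$, which is therefore a local martingale in its own filtration.

*Equivalence.* It remains to show that $\widetilde X$ and $\log S$ have equivalent laws on $[0,T]$. Define $X^\circ$ by (6), but with the $\ell_n$ exponential of rate $\bar\rho(a)$ and the $J_n$ standard normal, all independent of each other and of the $Y^n$.

Condition on all the copies of $(F,Z')$. In both constructions, and for each $n$, the vector $(T_1,\dots,T_n,J_1,\dots,J_n)$ restricted to the event $\{T_n\le T<T_{n+1}\}$ has a strictly positive density on $\{0<t_1<\dots<t_n<T\}\times\mathbb R^n$. So $\widetilde X$ and $X^\circ$ have equivalent laws.

Now condition on $Z$. Its finitely many jumps larger than $a$ cut $[0,Z_T]$ into intervals separated by gaps of positive length. Apply Proposition 6 once for each gap. The conditional law of $\log S$ is then equivalent to the one obtained by using independent fBms on these intervals and independent standard normal increments across the gaps. Averaging over $Z$ gives the law of $X^\circ$. ∎

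## 4 Equivalence to a Lévy process

**Theorem 4.** *If $\mathcal J<\infty$, the law of $(X_t)_{t\le T}$ is equivalent to that of the Lévy process $\sum_{s_i\le t}w_i^H\epsilon_i$, where the $\epsilon_i$ are i.i.d. standard normal and independent of $Z$. If $\mathcal J=\infty$, it is singular with respect to the law of every Lévy process on $[0,T]$.*

We first discretise the test. Let $W_0=(1/2,\infty)$ and $W_k=(2^{-k-1},2^{-k}]$ for $k\ge1$. Put $n_k=\rho(W_k)$ and $\psi_k=\psi(2^k)$. Then
$$
n_k\lesssim\psi_k,\qquad\psi_k\le\psi_j\le2^{j-k}\psi_k\quad(j\ge k). \tag{7}
$$
For $\theta\in[2^k,2^{k+1}]$ and $k\ge1$, the formula $\theta\psi'(\theta)=\int\theta we^{-\theta w}\rho(dw)$ and (7) give
$$
\frac{n_k}{\sqrt{\psi_k}}\lesssim\frac{\theta\psi'(\theta)}{\sqrt{\psi(\theta)}}\lesssim\sum_j2^{-|j-k|/2}\frac{n_j}{\sqrt{\psi_j}} .
$$
By Young's convolution inequality,
$$
\mathcal J<\infty\iff\sum_kn_k^2/\psi_k<\infty. \tag{8}
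$$
Roughly, the series counts pairs of jumps of $Z$ whose sizes are comparable to each other and to the distance between them. These are the pairs on which $F$ is appreciably correlated.

### 4.1 The equivalent case

**Proof of the first statement.** The condition $\mathcal J<\infty$ says that $x\mapsto\sqrt{\psi(e^x)}$ has a square-integrable derivative on $(0,\infty)$. By Cauchy–Schwarz,
$$
\psi_j\lesssim(1+|j-k|)\,\psi_k\qquad\text{and}\qquad\psi(\theta)=o(\log\theta). \tag{9}
$$
In particular $\int\min(w,1)^p\rho(dw)<\infty$ for every $p>0$.

Take $0<p<H$. Since $F$ is $p$-Hölder on $[0,Z_T]$, the difference between $X_t$ and $\sum_{s_i\le t,\,w_i>\delta}w_i^H\xi_i$ is at most a random constant times $\sum_{w_i\le\delta}w_i^p$. Letting $\delta\to0$ gives $X_t=\sum_{s_i\le t}w_i^H\xi_i$. It thus suffices to show that, given $Z$, the sequence $(\xi_i)$ is equivalent in law to $(\epsilon_i)$.

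Let $r_{ij}=\mathbb E[\xi_i\xi_j\mid Z]$. Put $g(u)=u^{-H}(1-e^{-u})\le\min(u,1/u)^q$ and $G(\theta)=\int g(\theta w)\rho(dw)$. By (A.1) and the Mecke formula,
$$
\mathbb E\sum_{i\ne j}|r_{ij}|=2|\kappa_H|\int_0^\infty G(\theta)^2\iint_{0<s<t<T}e^{-(t-s)\psi(\theta)}ds\,dt\,\frac{d\theta}\theta
\lesssim\int_0^1G^2\,\frac{d\theta}\theta+\int_1^\infty\frac{G^2}{\psi}\,\frac{d\theta}\theta .
$$
By Minkowski's inequality, the first integral is at most $C(\int\min(w,1)^q\rho(dw))^2<\infty$. For $\theta\in[2^k,2^{k+1}]$, (9) gives
$$
\frac{G(\theta)}{\sqrt{\psi(\theta)}}\lesssim\sum_j2^{-q|j-k|}\sqrt{1+|j-k|}\;\frac{n_j}{\sqrt{\psi_j}},
$$
so the second integral is finite by (8) and Young's inequality.

Almost surely, then, the matrix $(r_{ij})$ is the identity plus a Hilbert–Schmidt operator. It is also injective. Indeed, suppose $\sum_jx_j\xi_j=0$ with $x\in\ell^2$. Take the covariance with $\zeta_\phi$ from (A.3), where $\phi$ has integral one and support in $(Z_{s_i-},Z_{s_i})$. This gives $x_i=0$. The Feldman–Hájek theorem concludes the proof. ∎

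### 4.2 The singular case

Here we cannot condition on $Z$, since the event separating the two laws must be defined from $X$ alone. We compare the signs of nearby jumps of similar size.

**Proof of the second statement.** By (7) and (8), $\rho$ is infinite. Hence $Z$ is strictly increasing and $\psi_k\to\infty$.

*Step 1: dominant scales.* Let $\omega(i)=2^{-i}$ for $i\ge0$ and $\omega(i)=2^{Hi/8}$ for $i<0$. This function is summable and satisfies $\omega(i+i')\ge\omega(i)\omega(i')$. Call $k$ *dominant* if $n_j\omega(j-k)\le n_k$ for all $j\ge0$.

For any $k$, the map $j\mapsto n_j\omega(j-k)$ has a maximiser $k^*$, because $2^{-j}n_j\to0$. By supermultiplicativity, $k^*$ is dominant. Since $n_k\le\omega(k^*-k)n_{k^*}$, (7) gives
$$
n_k^2/\psi_k\le\omega(k^*-k)\,n_{k^*}^2/\psi_{k^*}.
$$
So the series in (8) still diverges when restricted to dominant $k$.

Let $f_k(x)=\operatorname{sgn}(x)\mathbf 1\{2^{-(k+1)H}<|x|\le2^{-kH}\}$, and let $p_k(w)=\|f_k(w^H\epsilon)\|_4$ with $\epsilon$ standard normal. The normal density is bounded and has Gaussian tails, so $p_k(w)\lesssim\omega(j-k)^2$ on $W_j$. Consequently
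$$
\sup_w\sum_kp_k(w)<\infty,\qquad\int_{W_j}p_k\,d\rho\lesssim\omega(j-k)\,n_k\quad\text{for dominant }k. \tag{10}
$$

*Step 2: the statistic.* Let $h_k=1/\psi_k$. A *cell* consists of a dominant level $k\ge1$ and three time intervals
$$
I=(2ih_k,(2i+1)h_k],\qquad I'=I+h_k,\qquad I''=I'+2T/3,
$$
where $0\le i<\lfloor T/(6h_k)\rfloor$. The intervals of all the cells of a given level are disjoint.

Give each cell the weight $(n_kh_k)^2$. The weights are bounded by (7), and their sum is infinite by Step 1. For each $m$, we can therefore choose a finite family $\mathcal A_m$ of cells, with levels at least $m$ and total weight in $[1,C]$. Define
$$
\Sigma_k(I)=\sum_{s\in I}f_k(\Delta X_s),\qquad U_m=\sum_{\mathcal A_m}\Sigma_k(I)\big(\Sigma_k(I')-\Sigma_k(I'')\big).
$$

*Step 3: $(U_m)$ is bounded in $L^2$.* Let $P_k(I)=\sum_{s_i\in I}p_k(w_i)$. By the inequalities of Minkowski and Hölder,
$$
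\mathbb E[U_m^2\mid Z]^{1/2}\le\Pi_m:=\sum_{\mathcal A_m}P_k(I)\big(P_k(I')+P_k(I'')\big),
$$
and $\mathbb E\Pi_m\le C$ by (10).

The variable $\Pi_m$ is the sum of a symmetric kernel $K$ over unordered pairs of points of the Poisson process $\{(s_i,w_i)\}$, whose intensity is $\Lambda=ds\,\rho(dw)$. For $x=(s,w)$, the time $s$ belongs to at most one cell per level. So (7) and (10) give
$$
K(x,y)\le\sum_kp_k(w)\le C,\qquad\int K(x,y)\Lambda(dy)\lesssim\sum_kp_k(w)\,h_kn_k\le C .
$$
By (A.5), $\mathbb E\Pi_m^2\le(\mathbb E\Pi_m)^2+C\,\mathbb E\Pi_m\le C$.

*Step 4: nearby jumps create a bias.* Let $e_m=\mathbb E\sum_{\mathcal A_m}\Sigma_k(I)\Sigma_k(I')$, so that $|e_m|\le\mathbb E\Pi_m\le C$. Let $\Phi(w,w',d)=\mathbb E[f_0(\Delta)f_0(\Delta')]$, where $\Delta,\Delta'$ are the increments of $F$ over intervals of lengths $w,w'$ at distance $d$. By self-similarity and the Mecke formula,
$$
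e_m=\sum_{\mathcal A_m}\int_Ids\int_{I'}dt\iint\mathbb E\,\Phi\big(2^kw,2^kw',2^k(Z_t-Z_s)\big)\,\rho(dw)\rho(dw'). \tag{11}
$$

The pair $(\Delta,\Delta')$ has a Gaussian density $\pi$. For $x,y>0$, the difference $\pi(x,y)-\pi(x,-y)$ has the sign of the correlation, which is $\mathsf s$ by (A.1). Hence $\mathsf s\Phi>0$ everywhere. By continuity, $\mathsf s\Phi$ is bounded away from zero on $[1/2,1]^2\times[0,3]$.

For $0<t-s\le2h_k$ we have $\mathbb Ee^{-2^k(Z_t-Z_s)}\ge e^{-2}$, and so $\Pr(2^k(Z_t-Z_s)\le3)\ge e^{-2}-e^{-3}$. Keeping only $w,w'\in W_k$ in (11), we get $\mathsf s\,e_m\ge e_*$ for some $e_*>0$ independent of $m$.

*Step 5: $U_m-e_m\to0$ weakly in $L^2$.* By Step 3, it suffices to test against a total family of variables. We take $\Theta e^{i\chi}$, where $\Theta$ is a bounded function of the jumps of $Z$ larger than some $\delta>0$, and $\chi$ is a finite linear combination of values of $F$.

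In each cell of level $k$, discard the jumps of $Z$ with $2^kw\notin[2^{-L},2^L]$. By (10), this changes $U_m$ in $L^1$, and $e_m$, by amounts that tend to zero as $L\to\infty$, uniformly in $m$. So we may fix $L$, and take $m$ so large that $2^{L-m}<\delta$.

Inserting a retained jump then leaves $\Theta$ unchanged. The Mecke formula expresses $\mathbb E[\Theta e^{i\chi}U_m]$ as an integral like (11), now over $t\in I'\cup I''$, against a signed measure whose total variation is bounded in $m$. The integrand is $\mathbb E[\Theta e^{i\chi}f_k(\Delta)f_k(\Delta')]$, where $\Delta,\Delta'$ are the increments of $F$ over $(Z_s,Z_s+w]$ and $(Z_t+w,Z_t+w+w']$.

Given $Z$, the vector $(2^{kH}\Delta,2^{kH}\Delta',\chi)$ is Gaussian. Its covariance matrix ranges over a compact set on which the first two variances are bounded away from zero. On that set $\mathbb E[e^{i\chi}f_k(\Delta)f_k(\Delta')\mid Z]$ is a continuous, hence uniformly continuous, function of the matrix. By (A.4), the covariances of the first two coordinates with $\chi$ are $O(2^{-qm})$. The integrand is therefore
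$$
\mathbb E[e^{i\chi}]\;\mathbb E\big[\Theta\,\Phi(2^kw,2^kw',2^k(Z_t-Z_s))\big]+o(1),
$$
uniformly in the variables of integration.

If $t\in I''$, the last argument of $\Phi$ is at least $2^m(Z_{2T/3}-Z_{T/3})\to\infty$. By (A.1) and dominated convergence, these terms vanish in the limit. If $t\in I'$, then outside an event of probability at most $2h_m\bar\rho(\delta)\to0$, the variable $Z_t-Z_s$ equals the sum of the jumps of size at most $\delta$ in $(s,t]$. That sum is independent of $\Theta$. Altogether, $\mathbb E[\Theta e^{i\chi}U_m]=e_m\mathbb E[\Theta e^{i\chi}]+o(1)$.

*Step 6: conclusion.* Let $P$ be the law of $X$ and $Q$ the law of any Lévy process, and regard $U_m$ as a function of the path. Under $Q$, the variables $\Sigma_k(\cdot)$ in $U_m$ are independent, since they use disjoint sets of jump times and sizes. In each cell, $\Sigma_k(I')$ and $\Sigma_k(I'')$ have the same law. So $U_m$ is symmetric, and its truncation $U_m^b=\max(-b,\min(U_m,b))$ has mean zero.

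Under $Q$, $U_m^b$ is also independent of the Gaussian part of the path and of its jumps of modulus larger than $2^{-mH}$. As $m\to\infty$ these generate the whole path. Hence $U_m^b\to0$ weakly in $L^2(Q)$.

Let $\mu=P\wedge Q$, with total mass $|\mu|$. It has bounded densities with respect to both $P$ and $Q$. Steps 4 and 5 give $\liminf_m\mathsf s\int U_m\,d\mu\ge e_*|\mu|$, whereas $\int U^b_m\,d\mu\to0$. By Step 3, $\int|U_m-U_m^b|\,d\mu\le C/b$. So $e_*|\mu|\le C/b$ for every $b$, and $\mu=0$. ∎

## 5 The generalised gamma-Pareto clock

### 5.1 The three regimes

**Corollary 5.** *Let $Z$ have intensity (1), and let $H\ne1/2$.*

1. *If $\sigma<0$, then $S$ has an equivalent local martingale measure, and $X$ is equivalent in law to a Lévy process.*
2. *If $0\le\sigma<H$, then $S$ has an equivalent local martingale measure, but the law of $X$ is singular with respect to that of every Lévy process.*
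3. *If $\sigma\ge H$, then $X$ is not a semimartingale, and $S$ has no equivalent local martingale measure.*

*If moreover $\tau>H$, then for fixed $t>0$, as $h\to0$,*
$$
\big\|\mathbb E[X_{t+h}-X_t\mid\mathcal F_t]\big\|_2\asymp\begin{cases}h,&0\le\sigma<H,\\ h\sqrt{\log(1/h)},&\sigma=H,\\ h^{H/\sigma},&\sigma>H.\end{cases}
$$

**Proof.** The intensity (1) is of order $w^{-1-\sigma}$ at zero and $w^{-1-\tau}$ at infinity. If $\sigma<0$, then $\rho$ is finite. If $\sigma=0$, then $n_k\asymp1$ and $\psi_k\asymp k$. If $\sigma>0$, then $n_k\asymp\psi_k\asymp2^{k\sigma}$. Apply Theorems 1–4, together with (3) and (8). ∎

**Interpretation.** By Section 2.2, the Blumenthal–Getoor index of the jumps of $X$ is $\beta=\max(0,\sigma)/H$. The range considered by Ayed, Lee and Caron (2020) is $\beta<2$. For $H\neq1/2$, its arbitrage-free part is exactly $\beta<1$, whatever the value of $\tau$.

In particular, when $\sigma>1/2$ the Lévy model $H=1/2$ is isolated: every nearby value of $H$ destroys the semimartingale property. Their posterior means for $\sigma$, obtained at $H=1/2$, exceed $1/2$ for three of their six stocks.

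### 5.2 Comparison to other work and discussion

**Comparison to Jarrow and Tan.** The closest earlier result is Theorem 4.2 of Jarrow and Tan (2026), the semimartingale property for the gamma clock. They also compute the compensator and give a Girsanov formula under an integrability condition on the market price of risk. By (2), their process has bounded variation.

Theorems 2 and 3 cover every driftless clock, include processes of unbounded variation, and prove the converse. They also produce the martingale measure with no further hypothesis. We are not aware of an earlier result of the type of Theorem 4.

**The gamma clock is borderline.** For the gamma clock, $\mathcal J$ diverges like $\int d\theta/(\theta\log\theta)$. Fractional Laplace motion is therefore singular with respect to every Lévy process. The same holds for every self-decomposable clock, since then $\psi(\theta)\gtrsim\log\theta$, contrary to (9).

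Slightly less activity reverses the conclusion. If $\rho$ has density $w^{-1}(\log1/w)^{-p}$ near zero with $0<p<1$, then $n_k^2/\psi_k\asymp k^{-1-p}$ is summable. Table 1 lists the examples.

**Related ideas.** Using the sign of the correlations of fBm to predict returns is classical; see Rogers (1997) and Bender et al. (2011). Cheridito (2001) restores the semimartingale property for $H>3/4$ by adding a Brownian motion. The decomposition (4) is a Dynkin formula for the random function $F$, in the spirit of Çinlar et al. (1980), and the localisation (5) follows Beiglböck and Siorpaes (2014). Basse-O'Connor et al. (2018) offset the drift of Lévy-driven moving averages by modifying their large jumps.

*Table 1: Properties of $X$ for $H\ne1/2$. Conditions on $\rho$ are as $w\to0$.*

| Clock | Bounded variation | Martingale measure | Equivalent to a Lévy process |
|---|---|---|---|
| GGP, $\sigma<0$ | Yes | Yes | Yes |
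| Density $w^{-1}(\log1/w)^{-p}$, $0<p<1$ | Yes | Yes | Yes |
| Gamma, or GGP with $0\le\sigma<H$ | Yes | Yes | No |
| $\bar\rho(w)\sim w^{-H}(\log1/w)^{-p}$, $\frac12<p\le1$ | No | Yes | No |
| GGP, $\sigma\ge H$ | No | No | No |

## Appendix A: Useful identities

**Covariances.** Let $\kappa_H=H(2H-1)/\Gamma(2-2H)$. The increments of $F$ over intervals of lengths $a,b$ at distance $d\ge0$ have covariance
$$
H(2H-1)\int_0^a\!\!\int_0^b(x+y+d)^{2H-2}dy\,dx=\kappa_H\int_0^\infty(1-e^{-\theta a})(1-e^{-\theta b})\,e^{-\theta d}\,\theta^{-1-2H}d\theta. \tag{A.1}
$$
Let $\mu$ be a finite signed measure of total mass zero with $\int|x|^H|\mu|(dx)<\infty$. The spectral representation of fBm gives, for a constant $c_H>0$,
$$
\int F\,d\mu\sim\mathcal N\Big(0,\ c_H\int_{\mathbb R}|\hat\mu(v)|^2|v|^{-1-2H}dv\Big). \tag{A.2}
$$
The map $\int f\,dF\mapsto\hat f$ identifies the Gaussian space of $F$ with the Hermitian functions in $L^2(c_H|v|^{1-2H}dv)$ (Norros and Saksman, 2009). For $\phi\in C_c^\infty(\mathbb R)$, let $\zeta_\phi$ correspond to $(2\pi c_H)^{-1}|v|^{2H-1}\hat\phi$. By Parseval's identity,
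$$
\mathbb E[\zeta_\phi(F_y-F_x)]=\int_x^y\phi,\qquad\|\zeta_\phi\|_2\lesssim\|\phi\|_{L^1}+\|\phi'\|_{L^2}. \tag{A.3}
$$
An element orthogonal to every $\zeta_\phi$ vanishes as a tempered distribution, and so is zero.

The covariance function of $F$ also gives, uniformly in $y\in\mathbb R$ and $w>0$,
$$
|\mathbb E[F_x(F_{y+w}-F_y)]|\le C_x\,w^{H+q}. \tag{A.4}
$$

**Feldman–Hájek theorem.** Suppose that the covariance matrix of a centred Gaussian sequence is injective on $\ell^2$ and differs from the identity by a Hilbert–Schmidt operator. Then its law is equivalent to that of an i.i.d. standard normal sequence (Bogachev, 1998).

**Mecke formula.** Consider a Poisson process with diffuse intensity $\Lambda$. The expectation of a sum over ordered pairs of distinct points equals the $\Lambda\otimes\Lambda$-integral of the expected summand, computed with the two points added to the process (Last and Penrose, 2017). The same formula for up to four points shows that the sum $\Pi$ of a symmetric kernel $K\ge0$ over unordered pairs satisfies
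$$
\mathbb E\Pi^2=(\mathbb E\Pi)^2+\int\Big(\int K(x,y)\Lambda(dy)\Big)^2\Lambda(dx)+\frac12\iint K^2\,d\Lambda\,d\Lambda. \tag{A.5}
$$

## Appendix B: Fractional Brownian motion across a gap

The following fact is essentially known; see Norros and Saksman (2009) and Picard (2011). We include a short proof of the form used in Section 3.

**Proposition 6.** *Let $0\le b<a\le a'$. The joint law of $(F_x)_{0\le x\le b}$, $(F_x-F_a)_{a\le x\le a'}$ and $F_a-F_b$ is equivalent to the product of their three laws.*

**Proof.** Let $E_1$ and $E_2$ be the Gaussian spaces of the two processes. The kernel $H(2H-1)(y-x)^{2H-2}$ is smooth near $[0,b]\times[a,a']$. Cut it off smoothly and expand it in a double Fourier series. On this rectangle it then equals $\sum_n\phi_n(x)\phi_n^*(y)$, with $\phi_n,\phi_n^*\in C_c^\infty(\mathbb R)$. The Fourier coefficients decay faster than any power, so (A.3) gives $\sum_n\|\zeta_{\phi_n}\|_2\|\zeta_{\phi_n^*}\|_2<\infty$.

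By (A.1) and (A.3), for $U\in E_1$ and $U'\in E_2$,
$$
\mathbb E[UU']=\sum_n\mathbb E[U\zeta_{\phi_n}]\,\mathbb E[U'\zeta_{\phi_n^*}].
$$
The cross-covariance operator is therefore of trace class.

Every test function is the sum of one that vanishes on $[0,b]$ and one that vanishes on $[a,a']$. An element of $E_1\cap E_2$ is thus orthogonal to every $\zeta_\phi$, and so is zero. Apply the Feldman–Hájek theorem to the union of orthonormal bases of $E_1$ and $E_2$. The joint law of the two processes is then equivalent to the product of their laws.

Finally, let $\phi$ have integral one and support in $(b,a)$. Then $\zeta_\phi$ is orthogonal to $E_1+E_2$ but not to $F_a-F_b$. Given the two processes, $F_a-F_b$ therefore has a nondegenerate normal law, which is equivalent to its marginal law. ∎
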